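# Global Observability, from Almost Every Configuration, of the Shape and Inertial Parameters of a Slender Multi-Link System with One Thruster and One Gyroscope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Morgansen gave sufficient conditions for local observability of the angles, angular velocities, masses, and moments of inertia of a free-floating planar chain with a thruster and an inertial measurement unit on every link. We improve this result in two ways. In both, the link lengths are known, and the external forces may be unknown provided that they are affine in the velocities, or bounded if thrust is unlimited. First, consider three or more slender links, each with radius of gyration below its half-length. One thruster on an end link, at any angle, and one gyroscope on any link then determine all joint angles, angular velocities, masses, and moments of inertia globally, from almost every configuration. Second, with the original instrumentation and measurement model, every state of a chain of two or more links is globally observable, unless all thrusters are axial and the links are collinear with equal angular velocities.

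## I. INTRODUCTION

Salp-inspired robots are chains of small jet-propelled units joined by passive hinges. A controller for such a chain needs its shape and the inertial parameters of its units, which change whenever the chain is reassembled. Instrumenting every unit of a long chain is costly, and individual jets and sensors can fail. It is therefore useful to know how little hardware suffices in principle.

This is a question of observability. Andrews and Morgansen [1] adapted the snake robot model of [2] to a chain of $N$ links, each carrying a thruster and an inertial measurement unit (IMU). Their Theorem 4 states that the angles, angular velocities, masses, and inertias are locally observable under two conditions. Every thrust must have a nonzero component normal to its link, and the net force on every link must have a nonzero component along its thrust. We know of no stronger result for this model.

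Related studies treat either the parameters or the motion. The identifiable inertial parameters of floating-base mechanisms are characterized in [3], [4], with the motion of every joint known. Relative orientations are recovered from inertial sensors on adjacent segments in [5], and on the outer segments of a three-segment chain with nonparallel hinges in [6]. Planar $n$-link robots with few actuators and sensors are studied in [7], [8], with known parameters and after linearization at the upright equilibrium.

This paper proves two results, both under the force assumptions of Section IV.

1. **One input and one output (Theorem 2).** For $N\ge3$ slender links, one end-link thruster and one gyroscope determine everything except the overall heading, globally and from almost every configuration. The analysis in [1] uses $N$ inputs and $3N$ outputs. An interior thruster also suffices, for all but finitely many mounting angles, if the masses on its two sides differ.
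2. **Every state under full instrumentation (Theorem 3).** With the thrusters and sensors of [1], a single non-axial thruster makes every state globally observable, for all positive masses and inertias. No condition on the net forces is needed. Without external forces, we determine the unobservable states exactly.

The proofs use the symmetric product of Lewis and Murray [9]. The comparison of two chains adapts Sussmann's uniqueness argument for analytic realizations [10]; see [11] for a related uniqueness result on gradient systems. One step uses the idea of Coron's return method [12].

Sections II and III give the dynamics and measurements, and Section IV defines observability. Section V contains the analysis and ends with the main theorems. Section VI treats the three-link system of [1] and gives counterexamples to stronger statements. Section VII concludes.

## II. MULTI-LINK SYSTEM MODEL

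We use the model of [1]. The joints are passive, and each link has its center of mass (CM) at its midpoint, where all thruster and external forces act.

| Variable | Description |
|---|---|
| $l_k$ | Half-length of link $k$ (known) |
| $m_k,\ j_k$ | Mass and moment of inertia of link $k$ (unknown, positive) |
| $\theta_k$ | Angle of link $k$ in the inertial frame |
| $u_k,\ \psi_k$ | Thrust on link $k$, and its known fixed angle to the link |
| $p,\ m_\Sigma$ | CM position and total mass of the chain |

Define

$$
\alpha_k=l_k\Big(m_k+2\sum_{r<k}m_r\Big),\qquad
\beta_k=l_k\Big(m_k+2\sum_{r>k}m_r\Big),\qquad
d_k=j_k-m_kl_k^2,
$$

so that $\alpha_k+\beta_k=2l_km_\Sigma$. Identify the plane with $\mathbb C$. The CM of link $r$ is at $p-\sum_kC_{kr}e^{\mathrm i\theta_k}$, where $Cm=0$ and

$$
m_\Sigma C_{kr}=\begin{cases}\beta_k,&k>r,\\ (\beta_k-\alpha_k)/2,&k=r,\\ -\alpha_k,&k<r.\end{cases}\tag{1}
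$$

The matrix $G=\operatorname{diag}(j)+C\operatorname{diag}(m)C^\top$ is positive definite. Its entries are positive and are given by

$$
G_{kr}=G_{rk}=\frac{\alpha_k\beta_r}{m_\Sigma}+d_k\delta_{kr}\qquad(k\le r).\tag{2}
$$

Put $(M_\theta)_{kr}=G_{kr}\cos(\theta_k-\theta_r)$ and $W_{kr}=G_{kr}\sin(\theta_k-\theta_r)$. The kinetic energy is $\frac12m_\Sigma|\dot p|^2+\frac12\dot\theta^\top M_\theta\dot\theta$, and the angular dynamics of [1] read

$$
\big(M_\theta\ddot\theta+W\dot\theta^2\big)_k=\sum_aC_{ka}u_a\sin(\theta_k-\theta_a-\psi_a)+\tau_k.\tag{3}
$$

The square is taken entrywise, and $\tau_k=-\sum_rC_{kr}\operatorname{Im}(e^{-\mathrm i\theta_k}f_{\mathrm{ext},r})$ accounts for the external forces. Reversing the numbering of the links gives a system of the same form, with $\alpha$ and $\beta$ exchanged.

We use the following terms.

- The chain is *slender* if $j_k<m_kl_k^2$ for all $k$. Uniform rods, with $j_k=m_kl_k^2/3$, are slender.
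- Link $a$ is *balanced* if $C_{aa}=0$, that is, if the masses on its two sides are equal. For $N\ge2$, at most one link is balanced, and it is not an end link.
- Thruster $a$ is *axial* if $\sin\psi_a=0$.
- The links are *collinear* if $\sin(\theta_k-\theta_r)=0$ for all $k,r$.

## III. IMU MEASUREMENT MODEL

A gyroscope on link $s$ measures

$$
y=\dot\theta_s.\tag{4}
$$

The IMU model of [1] for link $k$ is

$$
y_k=\Big(\frac{f_{\mathrm{ext},k}+u_ke^{\mathrm i(\theta_k+\psi_k)}}{m_k},\ \dot\theta_k\Big).\tag{5}
$$

Subtracting the readings (5) at one state for two values of $u_k$ gives $e^{\mathrm i(\theta_k+\psi_k)}/m_k$. Thus, on a link with a thruster, (5) determines $m_k$, $\dot\theta_k$, and $\theta_k$ modulo $2\pi$.

The acceleration in (5) is expressed in inertial axes and omits the joint reactions, so it differs from the reading of a link-mounted accelerometer. Our main result needs only (4) and does not depend on an accelerometer model.

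## IV. NONLINEAR OBSERVABILITY

Admissible inputs are piecewise constant, with each thrust in an interval $\mathcal U$ of positive length. External forces are smooth functions of time and state. We assume throughout one of the following:

- **(A)** The external forces are affine in the velocities.
- **(B)** The external forces are bounded, and $\mathcal U\supseteq[0,\infty)$.

Case (A) permits arbitrarily weak, one-directional thrusters. It covers gravity, linear drag, and state-independent forces, which is how forces enter the Jacobians in [1].

A *candidate* consists of an initial state, positive masses and inertias, and an external force law of the assumed type. Its augmented state is $(\theta,\dot\theta,m,j)$, with angles taken modulo $2\pi$. Following [13], two candidates are *indistinguishable* if, for some $T>0$ and every admissible input, their outputs agree on $[0,T]$ as long as both solutions exist. Tildes mark the second candidate.

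A candidate is *globally observable* if every candidate indistinguishable from it has the same initial augmented state. It is *globally observable up to heading* if this holds after adding one constant to all the angles. The second candidate need not be close to the first or share its force law.

Let $\nabla$ be the Levi-Civita connection of the metric $M_\theta$ on $\mathbb R^N$. It is analytic, and it is complete because $M_\theta$ is periodic. With $v=\dot\theta$ and no external forces, (3) has drift $Z$ and control fields $Y_a^\uparrow$, where

$$
Z=v\cdot\partial_\theta-(M_\theta^{-1}Wv^2)\cdot\partial_v,\qquad
(M_\theta Y_a)_k=C_{ka}\sin(\theta_k-\theta_a-\psi_a),
$$

and $X^\uparrow=X(\theta)\cdot\partial_v$. We write $X\circ X'=\frac12(\nabla_XX'+\nabla_{X'}X)$ for half the symmetric product. A direct calculation [9] gives

$$
[X^\uparrow,[Z,X'^\uparrow]]=2(X\circ X')^\uparrow.\tag{6}
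$$

We also need a classical extension theorem.

**Theorem 1** ([14, Ch. VI, Theorem 6.1]). *Let $\nabla$ and $\tilde\nabla$ be analytic connections on $\mathbb R^N$, with $\tilde\nabla$ complete. Every connection-preserving map from a connected open subset of $(\mathbb R^N,\nabla)$ into $(\mathbb R^N,\tilde\nabla)$ extends uniquely to a connection-preserving map on $\mathbb R^N$.*

Such maps commute with exponential maps and parallel transport. They are therefore analytic, have constant rank, and are determined by their value and differential at one point.

## V. OBSERVABILITY ANALYSIS

Except in Lemma 2 and Theorem 3, we assume:

1. The chain has $N\ge3$ links.
2. There is one thruster, on link $a$, and one gyroscope, on link $s$.
3. The first candidate is slender. The second has arbitrary positive parameters.

Write $Y=Y_a$ and $\psi=\psi_a$, and let $c$ be column $a$ of $C$. Let $\mathcal S$ be the real span of $Y$ and its iterated products under $\circ$, and define

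$$
\mathcal R=\{\theta:\mathcal S(\theta)=\mathbb R^N\}.
$$

We first show that the gyroscope identifies the chain at configurations in $\mathcal R$. We then give conditions under which $\mathcal R$ has full measure.

### A. Inertia Matrix

**Lemma 1.**

(a) *For any chain, slender or not, and any nonzero $\xi\in\mathbb C^N$ supported on $\{k>r\}$,*
$$\xi^*G\xi>\frac{\alpha_r}{m_\Sigma\beta_r}|\beta^\top\xi|^2.$$

(b) *For a slender chain, $G^{-1}$ has no zero entry.*

(c) *For a slender chain, if $G\xi=\lambda\operatorname{diag}(c)\xi$ with $\lambda\in\mathbb C$ and $\xi_a=0$, then $\xi=0$.*

*Proof.* (a) The numbers $\zeta_k=\beta^\top\xi/m_\Sigma-(C^\top\xi)_k$ vanish for $k\le r$ and satisfy $\sum_km_k\zeta_k=\beta^\top\xi$. With $\mu=\sum_{k>r}m_k$, the Cauchy–Schwarz inequality gives

$$
\xi^*G\xi=\sum_kj_k|\xi_k|^2+\sum_km_k|\zeta_k|^2-\frac{|\beta^\top\xi|^2}{m_\Sigma}>\Big(\frac1\mu-\frac1{m_\Sigma}\Big)|\beta^\top\xi|^2.
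$$

Now use $1/\mu>2l_r/\beta_r$ and $\alpha_r+\beta_r=2l_rm_\Sigma$.

(b) Let $D=-\operatorname{diag}(d)\succ0$ and $R=G+D$. By (2), $R_{kr}/(\beta_k\beta_r)$ depends only on $\min(k,r)$. Taking successive differences of the rows and columns of this scaled matrix makes it diagonal. Hence $R^{-1}$ is tridiagonal, a classical fact [15]. Its entries adjacent to the diagonal are nonzero, since $R$ is not block diagonal.

Because $R\succ D$, the tridiagonal matrix $K=D^{-1}-R^{-1}$ is positive definite. Up to sign, each cofactor of $K$ is a product of principal minors and entries adjacent to the diagonal. So $K^{-1}$ has no zero entry. The identity $K^{-1}=D+DG^{-1}D$ proves the claim off the diagonal, and the diagonal of $G^{-1}$ is positive.

(c) Split $\xi=\xi_-+\xi_+$ into its parts on $\{k<a\}$ and $\{k>a\}$. Row $a$ gives $\beta_a\alpha^\top\xi_-+\alpha_a\beta^\top\xi_+=0$, so

$$
\lambda\sum_{k>a}c_k|\xi_k|^2=\xi_+^*G\xi=\xi_+^*G\xi_+-\frac{\alpha_a}{m_\Sigma\beta_a}|\beta^\top\xi_+|^2.
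$$

By (a), $\xi_+\ne0$ forces $\lambda>0$. By reversal, $\xi_-\ne0$ forces $\lambda<0$. If $\xi\neq0$, we may therefore assume by symmetry that $\xi=\xi_+$. Then $\beta^\top\xi=0$. At the first index $k$ with $\xi_k\ne0$, the equation reduces to $d_k=\lambda c_k$. This is impossible, since $d_k<0<\lambda c_k$. ∎

Define the matrix $A$ by

$$
A\xi=G^{-1}\operatorname{diag}(c)(\xi-\xi_a\mathbf 1).\tag{7}
$$

No eigenvector of $A$ has $\xi_a=0$. This follows from Lemma 1(c) for nonzero eigenvalues, and from $c_k\ne0$ ($k\ne a$) for the eigenvalue zero. All eigenspaces are therefore one-dimensional, so $A$ has a cyclic vector.

### B. Time Transformation

Rescaling time removes the unknown forces and initial velocities. The next lemma holds for all positive parameters and any set of thrusters.

**Lemma 2.** *Suppose two candidates are indistinguishable by the output (4). Then every Lie derivative of $\theta_s$ of positive order along $Z$ and the fields $Y_a^\uparrow$, evaluated at $(\theta(0),0)$, equals the corresponding derivative for the second chain at $(\tilde\theta(0),0)$. Released from rest without external forces, the two chains give the same output (4) for all time and all real piecewise constant inputs.*

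*Proof.* Let $q=(\theta,p)$ and $\epsilon>0$. The curve $q(\epsilon t)$ solves the equations of motion with input $\epsilon^2u(\epsilon t)$, initial velocity $\epsilon\dot q(0)$, and force law

$$
f^\epsilon(t,q,\dot q)=\epsilon^2f_{\mathrm{ext}}(\epsilon t,q,\dot q/\epsilon).
$$

The rescaled candidates have equal outputs on $[0,T/\epsilon]$ for thrusts in $\epsilon^2\mathcal U$.

Apply input values $u^1,\dots,u^n$ for durations $t_1,\dots,t_n$. Let $\Phi_\epsilon$ be the derivative $\partial_{t_1}\cdots\partial_{t_n}$ of the final value of $\theta_s$ at zero durations. It is an iterated Lie derivative, and so is a polynomial in the input values. Let $\Phi_0$ be the same polynomial for the force-free chain at rest. Its coefficients are the Lie derivatives of order $n$ in the statement.

Under (A), $\Phi_\epsilon=\tilde\Phi_\epsilon$ on a set with interior, and hence identically. Also $f^\epsilon\to0$ locally uniformly with all derivatives, so $\Phi_0=\tilde\Phi_0$.

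Under (B), all nonnegative inputs are allowed for every $\epsilon$, and $f^\epsilon\to0$ uniformly. By Gronwall's inequality, the force-free outputs from rest agree for these inputs. Again $\Phi_0=\tilde\Phi_0$.

For the last claim, $\theta_s-\theta_s(0)$ is an analytic function of the durations, and its Taylor coefficients agree for the two force-free chains. ∎

The force-free dynamics are invariant under a common rotation of the links. In the next two subsections we rotate the second chain so that $\tilde\theta_s(0)=\theta_s(0)$.

### C. Lie Derivatives Along the Drift

Let $E_n=Z^n\theta_s$, a homogeneous polynomial of degree $n$ in $v$. Then

$$
E_0=\theta_s,\qquad E_1=v_s,\qquad E_2=\sum_kb_k(\theta)v_k^2,\qquad b=WM_\theta^{-1}\mathbf e_s.
$$

Put $h=G^{-1}\mathbf e_s$ and $Q=\mathbf e_s\mathbf e_s^\top-G\operatorname{diag}(h)$. Expansion at the straight configuration gives

$$
b(\theta)=Q\theta+O(|\theta|^3),\qquad E_3(0,v)=\sum_k(Qv)_kv_k^2.\tag{8}
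$$

Since $(M_\theta+\mathrm iW)M_\theta^{-1}\mathbf e_s=\mathbf e_s+\mathrm ib$, we have $b=0$ exactly when $(M_\theta+\mathrm iW)^{-1}\mathbf e_s$ is real. The entries of that vector are $h_ke^{\mathrm i(\theta_k-\theta_s)}$. Thus, for any chain,

$$
b(\theta)=0\iff h_k\sin(\theta_k-\theta_s)=0\quad\text{for all }k.\tag{9}
$$

**Lemma 3.** *For $\theta$ in an open dense set, the only $w\in\mathbb R^N$ and $\Omega\in\mathbb R^{N\times N}$ satisfying*

$$
\big(w\cdot\partial_\theta+(\Omega v)\cdot\partial_v\big)E_n(\theta,v)=0\qquad\text{for all }v\text{ and }n=0,1,2,3\tag{10}
$$

*are $w=0$ and $\Omega=0$.*

*Proof.* Equation (10) is a finite linear system with coefficients analytic in $\theta$. It suffices to find one $\theta$ at which its kernel is trivial.

By Lemma 1(b), $G\operatorname{diag}(h)$ is invertible and $Q_{ks}\ne0$ for $k\ne s$. We can therefore choose $x$ so that the ratios $(Qx)_k/Q_{ks}$, $k\ne s$, are distinct and nonzero. Set $\theta=\epsilon x$ and $w=\epsilon w'$, and divide the equations for $n=0,2$ by $\epsilon$. By (8), the system tends as $\epsilon\to0$ to $w'_s=0$, $(\Omega v)_s=0$, and

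$$
\sum_k(Qw')_kv_k^2+2\sum_k(Qx)_kv_k(\Omega v)_k=0,\tag{11}
$$

$$
\sum_k(Q\Omega v)_kv_k^2+2\sum_k(Qv)_kv_k(\Omega v)_k=0.\tag{12}
$$

Row $s$ of $\Omega$ vanishes. The mixed terms of (11) give

$$
(Qx)_k\Omega_{kr}+(Qx)_r\Omega_{rk}=0\qquad(k\ne r),
$$

so column $s$ vanishes too. The terms of (12) of degree one in $v_s$ then give

$$
Q_{ks}\Omega_{kr}+Q_{rs}\Omega_{rk}=0\qquad(k,r\ne s),
$$

including $k=r$. By the choice of $x$, these relations force $\Omega=0$. Now $Qw'=0$ and $w'_s=0$, so $w'=0$. The limiting system has trivial kernel, and hence so does the system for small $\epsilon\ne0$. ∎

### D. Comparison of Indistinguishable Chains

**Lemma 4.** *Suppose two candidates are indistinguishable and $\theta(0)\in\mathcal R$. Then there is a connection-preserving local diffeomorphism $\phi:\mathbb R^N\to\mathbb R^N$ with*

$$
\phi(\theta(0))=\tilde\theta(0),\qquad\phi_s(\theta)=\theta_s,\qquad d\phi\,Y=\tilde Y(\phi).
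$$

*Proof.* An expression defining $X\in\mathcal S$ also defines a field $\tilde X$ for the second chain. Consider the pairs of functions obtained by applying the same linear combination of iterated Lie derivatives to $\theta_s$ and $\tilde\theta_s$. Let $\mathcal H$ consist of those pairs $(f,\tilde f)$ that do not depend on velocity. By Lemma 2, $f(\theta(0))=\tilde f(\tilde\theta(0))$ for all of them.

We have

$$
Xf=X^\uparrow Zf,\qquad n!\,E_n(\theta,X(\theta))=(X^\uparrow)^nZ^n\theta_s.
$$

By (6), $\mathcal H$ is therefore closed under differentiation along each pair $(X,\tilde X)$. It also contains each function $E_n(\theta,X(\theta))$ with its counterpart.

Choose $V_1,\dots,V_N\in\mathcal S$ independent at $\theta(0)$. Let $\Psi(t_1,\dots,t_N)$ be the point reached from $\theta(0)$ by following their flows in succession. Define $\tilde\Psi$ in the same way from $\tilde\theta(0)$. For each pair in $\mathcal H$, the analytic functions $f(\Psi)$ and $\tilde f(\tilde\Psi)$ have the same Taylor series. Hence $\phi=\tilde\Psi\Psi^{-1}$ satisfies $f=\tilde f(\phi)$ on a connected neighborhood $U$ of $\theta(0)$, on which we may assume the $V_k$ are independent.

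Take a point of $U$ at which Lemma 3 applies. Suppose that $df(w)=0$ there for all pairs in $\mathcal H$, and define $\Omega$ by $\Omega V_k=(\partial_\theta V_k)w$. Differentiating $E_n(\theta,\sum_kt_kV_k(\theta))$ along $w$, for arbitrary constants $t_k$, gives (10). Thus $w=0$, and the differentials $df$ span near this point.

Since $df=d\tilde f\,d\phi$, the map $\phi$ is a local diffeomorphism there, and the $d\tilde f$ span as well. For $X\in\mathcal S$,

$$
d\tilde f(d\phi\,X)=Xf=(\tilde X\tilde f)(\phi),
$$

so $d\phi\,X=\tilde X(\phi)$. Thus $\phi$ preserves the products $V_k\circ V_r$, as well as Lie brackets. Because $\nabla_{V_k}V_r=V_k\circ V_r+\frac12[V_k,V_r]$, it preserves the connection near this point.

Extend it by Theorem 1. The extension has rank $N$ everywhere. By analyticity it agrees with $\phi$ on $U$ and satisfies the stated identities on $\mathbb R^N$. ∎

The extension lets us compare the chains at the straight configuration, whether or not either chain can reach it.

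**Lemma 5.** *Under the hypotheses of Lemma 4, $\tilde m=m$, $\tilde j=j$, and $\phi(\theta)\equiv\theta\pmod{2\pi}$.*

*Proof.* *1) The map permutes the angles.* Since $\phi$ preserves geodesics and $\theta_s$,

$$
E_2(\theta,v)=\tilde E_2(\phi(\theta),d\phi\,v).\tag{13}
$$

So $\phi$ locally identifies the zero sets of $b$ and $\tilde b$. By (9) and Lemma 1(b), the first is the line $\mathbb R\mathbf 1$ near $0$. The second has dimension $1+\#\{k:\tilde h_k=0\}$ near $\phi(0)$. Hence no $\tilde h_k$ vanishes. Using $\phi_s=\theta_s$, we obtain $\phi(0)\in\pi\mathbb Z^N$ and $P\mathbf 1=\mathbf 1$, where $P=d\phi(0)$.

Measuring the angles of the second chain from $\phi(0)$ replaces $\tilde G$ by $\hat G=\Sigma\tilde G\Sigma$, where $\Sigma=\operatorname{diag}(\cos\phi(0))$. Put $\hat h=\hat G^{-1}\mathbf e_s$. Differentiate (13) at $0$ in a direction $x$, use (8), and cancel the common term $x_sv_s^2$. This gives

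$$
\sum_k\big(G\operatorname{diag}(h)x\big)_kv_k^2=\sum_k\big(\hat G\operatorname{diag}(\hat h)Px\big)_k(Pv)_k^2.\tag{14}
$$

As $x$ varies, the left side runs through all diagonal quadratic forms. Each $v_k^2$ is thus a combination of the squares of the independent linear forms $(Pv)_r$. Having rank one, it involves only one of them. Together with $P\mathbf 1=\mathbf 1$, this shows that $P\mathbf e_k=\mathbf e_{\sigma(k)}$ for a permutation $\sigma$.

Equation (14) now says that $\hat G_{\sigma(k)\sigma(r)}/G_{kr}=h_r/\hat h_{\sigma(r)}$. The left side is symmetric in $k$ and $r$, so it is a constant $\lambda$. The diagonal entries show that $\lambda>0$. All entries of $G$ and $\tilde G$ are positive and $\Sigma_{ss}=1$, so $\Sigma=I$.

The map $\theta\mapsto P\theta+\phi(0)$ therefore scales the metric by $\lambda$ and preserves the connection. It has the same value and differential at $0$ as $\phi$, so it equals $\phi$.

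*2) The permutation is the identity.* For distinct $k,n,r$, consider

$$
G_{kk}-\frac{G_{nk}G_{kr}}{G_{nr}}.\tag{15}
$$

By (2), this equals $d_k$ if $k$ lies between $n$ and $r$. If $n<r<k$, it equals $G_{kk}-\alpha_r\beta_k^2/(m_\Sigma\beta_r)$, which is positive by Lemma 1(a). By reversal, it is also positive if $k$ is the smallest index. So in any chain, a negative value of (15) implies that $k$ lies between $n$ and $r$.

The first chain is slender and $\tilde G_{\sigma(k)\sigma(r)}=\lambda G_{kr}$. Hence $\sigma(k)$ lies between $\sigma(k-1)$ and $\sigma(k+1)$ for $1<k<N$, and $\sigma$ is monotone.

With $a'=\sigma^{-1}(a)$, the identity $d\phi\,Y=\tilde Y(\phi)$ reads

$$
\tilde c_{\sigma(k)}\sin(\theta_k-\theta_{a'}-\psi)=\lambda c_k\sin(\theta_k-\theta_a-\psi).
$$

Taking $k\notin\{a,a'\}$ shows that $a'=a$. Then $\tilde c_{\sigma(k)}=\lambda c_k$ for $k\ne a$. By (1), $c_k$ and $\tilde c_k$ have the sign of $k-a$. So $\sigma$ cannot be decreasing, and it is the identity.

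*3) The parameters agree.* After reversal if necessary, $a<N$. The ratios $G_{kN}/c_N=\alpha_k$, $k<N$, are the same for both chains. They determine $m_1,\dots,m_{N-1}$ in turn. The last mass is determined by

$$
-\frac{G_{1N}}{c_1}=l_Nm_N\quad\text{if }a>1,\qquad
\frac{c_{N-1}}{c_N}=\frac{l_{N-1}}{l_N}\Big(2+\frac{m_{N-1}}{m_N}\Big)\quad\text{if }a=1.
$$

Thus $\tilde m=m$, so $\tilde c=c$ and $\lambda=1$. The diagonal of $G$ then gives $\tilde j=j$. ∎

### E. Thruster Rank Condition

**Lemma 6.** *The set $\mathcal R$ is open. Its complement has measure zero in each of the following cases:*

1. *Link $a$ is not balanced, and $\psi$ avoids a finite set modulo $2\pi$ that depends on $a$ and the chain.*
2. *Link $a$ is an end link and $\sin\psi\ne0$.*
3. *Link $a$ is an end link and $\sin\psi=0$.*

*Proof.* Determinants of fields in $\mathcal S$ are analytic. So $\mathcal R$ is open, and it suffices to show that it is nonempty. Put $X_1=Y$ and $X_{n+1}=Y\circ X_n$.

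**Case 1.** Use the coordinates $x=\theta/\psi$. As $\psi\to0$, the Christoffel symbols tend to zero and $Y$ tends to

$$
Y_0=Ax-G^{-1}c,
$$

locally uniformly with all derivatives. Hence $X_n\to A^{n-1}Y_0$.

Since $c_a\ne0$, the values of $Y_0$ fill the affine hyperplane $G^{-1}\operatorname{diag}(c)\{\xi:\xi_a=-1\}$, which misses the origin. The homogeneous polynomial $\det[\xi,A\xi,\dots,A^{N-1}\xi]$ is nonzero because $A$ has a cyclic vector. It therefore does not vanish identically on this hyperplane.

So $\det[X_1,\dots,X_N]\ne0$ for some $\theta$ and $\psi$. At that $\theta$ the determinant is analytic and periodic in $\psi$, and it has finitely many zeros modulo $2\pi$.

**Case 2.** By reversal, take $a=1$. Suppose that the largest dimension of $\mathcal S(\theta)$ is $\rho<N$. Let $\mathcal J$ be the set of analytic functions $f(\theta,v)$ that are homogeneous polynomials in $v$ and vanish whenever $v\in\mathcal S(\theta)$. Its only member of degree zero is $0$. It also has a nonzero member, namely a minor of order $\rho+1$ of $[v,V_1,\dots,V_\rho]$ for suitable $V_k\in\mathcal S$.

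For $f\in\mathcal J$ and $v\in\mathcal S(\theta)$, the covector $\partial_vf$ annihilates $\mathcal S(\theta)$. Hence $Y^\uparrow f\in\mathcal J$. Also $Zf\in\mathcal J$, because for $X\in\mathcal S$,

$$
(Zf)(\theta,X)=X\big[f(\theta,X)\big]-\partial_vf\cdot(X\circ X)=0.
$$

We reach a contradiction by proving that $\mathcal J=\{0\}$.

*Motions with a straight tail.* Write $\theta=(x,\vartheta)$, with $\vartheta=(\theta_2,\dots,\theta_N)$. Since $G_{1k}=\alpha_1c_k$ for $k\ge2$, these rows of the force-free equation (3) are

$$
\sum_{r\ge2}\big((M_\theta)_{kr}\ddot\theta_r+W_{kr}\dot\theta_r^2\big)=-c_k\operatorname{Im}(e^{-\mathrm i\theta_k}F),\qquad
F=\alpha_1\frac{d^2}{dt^2}e^{\mathrm ix}+ue^{\mathrm i(x+\psi)}.\tag{16}
$$

Let $\Lambda=\{\vartheta=\dot\vartheta=0\}$. Put $\gamma=G_{11}/(\alpha_1c_1)$, which exceeds $1$ because $G_{11}=j_1+\alpha_1c_1$. A curve in $\Lambda$ is a solution exactly when $G_{11}\ddot x=-uc_1\sin\psi$ and $\operatorname{Im}F=0$. Define

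$$
g(x)=(1-\gamma)\cos x-\gamma\cot\psi\,\sin x,\qquad\nu(x)=\frac{\sin x}{g(x)}.
$$

Where $g\ne0$, the two conditions become

$$
\ddot x=\nu(x)\dot x^2,\qquad u=-\frac{\alpha_1\gamma}{\sin\psi}\nu(x)\dot x^2.\tag{17}
$$

Along these solutions $F$ is real and $F\sin x=\alpha_1(\gamma-1)\ddot x$. In particular, $F\ne0$ when $\dot x\sin x\ne0$.

Let $x_*$ be a zero of $g$. Then $\sin x_*\ne0$ and $g'(x_*)=(\gamma-1)/\sin x_*$. So $\nu$ has a simple pole at $x_*$ with positive residue $\nu_*=\sin^2x_*/(\gamma-1)$.

*Every member of $\mathcal J$ vanishes on $\Lambda$.* For $f\in\mathcal J$ of degree $n$, write its restriction to $\Lambda$ as $\dot x^n\hat f(x)$. Differentiation along (17) gives

$$
\hat f'+n\nu\hat f=\widehat{Zf}-\frac{\alpha_1\gamma}{\sin\psi}\,\nu\,\widehat{Y^\uparrow f}.\tag{18}
$$

Suppose some $\hat f$ is nonzero. Choose $f$ for which $\hat f$ has the least order of vanishing $\mu$ at $x_*$, and among those choose one of least degree $n$. Then $n\ge1$.

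The left side of (18) has order exactly $\mu-1$, because $\mu+n\nu_*>0$. On the right, $\widehat{Zf}$ has order at least $\mu$. Since $Y^\uparrow f$ has degree $n-1$, its restriction has order at least $\mu+1$. The right side therefore has order at least $\mu$, which is impossible.

Thus $\mathcal J$ vanishes on $\Lambda$. It is closed under $Z$ and $Y^\uparrow$, so by Taylor expansion it vanishes along every trajectory that starts in $\Lambda$ and has an analytic input.

*These trajectories fill an open set.* The quantity $w=\operatorname{Im}F$ is affine in $u$, with coefficients analytic in the state. The coefficient of $u$ is nonzero where $\vartheta=0$ and $g(x)\ne0$. Otherwise, a unit thrust applied at rest would give $\ddot\vartheta=0$ by (16), then $g(x)\ddot x=0$, and then $u=0$. We may therefore take $w$ as the input, using analytic feedback.

Choose a short solution of (17) with $F\ne0$. Let $G'$ and $c'$ be the parts of $G$ and $c$ with indices at least $2$, and put $D'=\operatorname{diag}(c')$. The linearization of (16) is

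$$
G'\ddot\vartheta=F(t)D'\vartheta-c'w.\tag{19}
$$

If $\xi$ solves the homogeneous equation, then $\frac d{dt}(\xi^\top G'\dot\vartheta-\dot\xi^\top G'\vartheta)=-w\,c'^\top\xi$. So if (19) were uncontrollable, some nonzero homogeneous solution would satisfy $c'^\top\xi\equiv0$.

Repeatedly differentiating twice and dividing by $F$ would give $c'^\top(G'^{-1}D')^n\xi\equiv0$ for all $n$. Then $G'^{-1}D'$ would have a nonzero invariant subspace, and hence an eigenvector, orthogonal to $c'$. Extended by a zero first entry, that vector contradicts Lemma 1(c).

So (19) is controllable, and by density polynomial inputs $w$ suffice. Varying the initial point within $\Lambda$ supplies the two remaining state directions. The endpoint map, restricted to $\Lambda$ and a finite-dimensional space of polynomials, is therefore a submersion at the chosen solution. Every member of $\mathcal J$ vanishes on an open set, and so $\mathcal J=\{0\}$.

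**Case 3.** Take $a=1$ and, changing the sign of $Y$ if necessary, $\psi=0$. A product of $n$ copies of $Y$ is odd in $\theta$ and equals $A^n\theta+O(|\theta|^3)$. In particular,

$$
X_*=X_4-X_2\circ X_2=O(|\theta|^3).
$$

Put $\omega(X)=(M_\theta X)_1$. Then $\omega(Y)=0$, and compatibility of $\nabla$ with the metric gives

$$
2\omega(X\circ X')=X\omega(X')+X'\omega(X)-X^\top(\partial_{\theta_1}M_\theta)X'.\tag{20}
$$

By induction, $\omega(X)=O(|\theta|^3)$ for all $X\in\mathcal S$.

The range of $A$ lies in $\Pi=\{\xi:(G\xi)_1=0\}$. For $\xi,\xi'\in\Pi$,

$$
\xi^\top GA\xi'=\sum_{k\ge2}c_k\xi_k\xi'_k+\frac{G_{11}}{\alpha_1}\xi_1\xi'_1.
$$

This form is symmetric and positive definite. So $A$ has a real eigenvector $\xi\in\Pi$ with eigenvalue $\lambda>0$. As noted after (7), $\xi_1\ne0$. Hence $\kappa=\xi_1\sum_kG_{1k}\xi_k^2\ne0$.

At $\theta=t\xi$ we have $\xi^\top(\partial_{\theta_1}M_\theta)\xi=2\kappa t+O(t^3)$. For a product $X$ of $n$ copies of $Y$, write $\omega(X)(t\xi)=-\eta_X\lambda^n\kappa t^3+O(t^5)$. Equation (20) gives

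$$
\eta_Y=0,\qquad\eta_{X\circ X'}=\tfrac32(\eta_X+\eta_{X'})+1.
$$

The values for $X_2$, $X_3$, $X_4$, and $X_2\circ X_2$ are $1$, $5/2$, $19/4$, and $4$. The cubic part of $\omega(X_*)$ is therefore nonzero.

Express $X_*,X_1,\dots,X_{N-1}$ in the linear coordinates $(\omega,v_2,\dots,v_N)$. The part of their determinant of degree $N+2$ is this cubic multiplied by

$$
\det\big[(A^n\theta)_k\big]_{2\le k\le N,\ 1\le n\le N-1}.
$$

The last determinant is nonzero when $\theta$ is a cyclic vector of $A$, because $\Pi$ projects isomorphically onto the last $N-1$ coordinates. Hence $\mathcal R$ is nonempty. ∎

### F. Main Results

**Theorem 2.** *Consider a slender chain of $N\ge3$ links under (A) or (B), with one thruster on link $a$ and one gyroscope on any link $s$. Suppose that either*

1. *link $a$ is an end link, with $\psi_a$ arbitrary; or*
2. *link $a$ is not balanced, and $\psi_a$ avoids the finite set of Lemma 6.*

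*Then $\mathcal R$ is open and has full measure. For every $\theta(0)\in\mathcal R$ and every initial velocity, the augmented state $(\theta,\dot\theta,m,j)$ is globally observable up to heading, among all chains with positive masses and inertias. If the reading (5) of link $a$ is also available, the augmented state is globally observable.*

*Proof.* The statement about $\mathcal R$ is Lemma 6. Let two candidates be indistinguishable, with $\theta(0)\in\mathcal R$, and apply a constant admissible input. For all small $t\ge0$ we have $\theta(t)\in\mathcal R$, and the candidates restarted at time $t$ are still indistinguishable. Lemmas 4 and 5 give $\tilde m=m$, $\tilde j=j$, and

$$
\tilde\theta_k(t)-\tilde\theta_s(t)\equiv\theta_k(t)-\theta_s(t)\pmod{2\pi}.
$$

Differentiating at $t=0$ and using the equal gyroscope readings shows that all angular velocities agree. Finally, the reading (5) of link $a$ determines $\theta_a$, and with it the heading. ∎

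In the measurement model of [1], one instrumented end link therefore suffices for the entire augmented state. When all links are instrumented, the restrictions to slender chains and to almost every configuration can be removed.

**Theorem 3.** *Let $N\ge2$, assume (A) or (B), and let every link carry a thruster and an IMU (5). For arbitrary positive masses and inertias, the augmented state is globally observable unless initially*

$$
\sin\psi_k=0,\qquad\sin(\theta_k-\theta_1)=0,\qquad\dot\theta_k=\dot\theta_1\qquad\text{for all }k.\tag{21}
$$

*If (21) holds and there are no external forces, the outputs do not depend on $j$, so the state is not even locally observable.*

*Proof.* By Section III, indistinguishable candidates have the same $\theta$, $\dot\theta$, and $m$. Suppose $j_k\ne\tilde j_k$ for some $k$. Release both chains from rest at $\theta(0)$ without external forces. By Lemma 2, they move identically under every real piecewise constant input. Subtracting their equations (3) gives $\ddot\theta_k\equiv0$. Thus link $k$ is *frozen*, meaning that no input rotates it.

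For any frozen link $k$, put $\chi=\sum_rG_{kr}\sin(\theta_r-\theta_k)$. Row $k$ of (3) becomes

$$
\ddot\chi=\sum_aC_{ka}u_a\sin(\theta_k-\theta_a-\psi_a).
$$

The inputs can be switched off at any time, after which $\dot\chi$ is constant. Since $\chi$ is bounded, $\dot\chi$ must vanish along every trajectory. The input values are arbitrary, so

$$
C_{ka}\sin(\theta_k-\theta_a-\psi_a)\equiv0\qquad\text{for all }a.\tag{22}
$$

By (1), $C_{ka}\ne0$ for $a\ne k$. So every link is frozen, and (22) holds for all $k$ and $a$. The first column of $C$ has no zero entry, so the case $a=1$ shows that the links are collinear. Taking $k\ne a$ then gives $\sin\psi_a=0$ for each $a$.

The same argument applies after restarting at any small $t>0$. The original chain therefore remains collinear, which forces equal initial angular velocities. This is (21).

Conversely, under (21) and without external forces, $\theta(t)=\theta(0)+t\dot\theta_1(0)\mathbf 1$ solves (3) for every input and every $j$. The readings (5) are then independent of $j$. ∎

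## VI. EXAMPLES

### A. Three-Link System

The system simulated in [1] has three identical uniform rods and $\psi_1=\pi/4$, and it starts at $\theta=0$. Keep only its first thruster. Up to positive factors,

$$
G=\begin{bmatrix}3&3&1\\3&7&3\\1&3&3\end{bmatrix},\qquad c=\begin{bmatrix}2\\3\\1\end{bmatrix}.
$$

Expand $Y$ to second order at $\theta=0$. There the vectors $GX_1$, $GX_2$, and $GX_3$ are nonzero multiples of

$$
(2,3,1),\qquad(0,3,5),\qquad(-8,81,347).
$$

Their determinant is $1176$, so $0\in\mathcal R$. By Theorem 2, this thruster and any one of the three gyroscopes determine the two joint angles, three angular velocities, three masses, and three inertias.

### B. Limits of the Result

The following force-free examples show that Theorem 2 fails without several of its restrictions.

1. *A thruster is needed, and a gyroscope cannot give the heading.* Without thrust, multiplying all masses and inertias by one factor leaves the motion unchanged. With or without thrust, rotating the whole chain leaves (4) unchanged.
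2. *Two links are too few.* For $N=2$ and $a=1$, put $\mu=m_2/m_\Sigma$ and $l=(l_1,l_2)^\top$. Then $G=\operatorname{diag}(j)+m_1\mu\,ll^\top$ and $c=\mu l$. Scaling $\mu$ and $j$ together, with $m_1$ fixed, does not change the angular motion.
3. *Some configurations must be excluded.* A collinear chain at rest with an axial thruster never rotates, whatever its parameters.
4. *Slenderness cannot simply be dropped.* Take $l=(1,1,3)$, $m=(1,1,1)$, $j_2=j_3+4$, and $a=s=1$. Then $G_{12}=G_{13}$, $G_{22}=G_{33}$, and $c_2=c_3$. Exchanging $\theta_2$ and $\theta_3$ preserves both the dynamics and the output.

## VII. CONCLUSIONS

For a slender chain of at least three links, under (A) or (B), one end-link thruster and one gyroscope determine the shape, angular velocities, masses, and inertias from almost every configuration. With the full instrumentation of [1], global observability can fail only in case (21).

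We have not determined the exceptional configurations of Theorem 2 explicitly. We have also not settled the case of a balanced thruster link, or whether exceptional angles actually occur for interior thrusters. The results concern exact measurements, and the input that separates two candidates may depend on the pair. Designing inputs that give useful accuracy under noise is a natural next problem.
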